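# Dimension of the Fixed-Point Set of the Method of Successive Approximations for Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly contracting control system with Lipschitz data and a Lipschitz minimizer of the Hamiltonian, the Method of Successive Approximations (MSA) has a single fixed point under a small-gain condition. We ask how large the set of fixed points can be at an arbitrary gain $g$, and we give bounds that do not involve the state dimension. In every norm, an $m$-parameter family of fixed points requires $g\ge g_m\ge\sqrt m$, where $g_m$ comes from the theory of projection constants. The thresholds $g_1=1$, $g_2=3/2$, $g_3=6/(1+\sqrt5)$, $g_7$ and $g_{23}$ are sharp. We also find the worst-case number of parameters, up to constant factors, in every $\ell^p$ norm. For problems with additive inputs and a separate, strongly convex control cost, the fixed-point set has Hausdorff dimension at most $3g^2$ in every norm, and at most $g$ in the Euclidean norm. In the $\ell^\infty$ norm, families have only $O(g)$ parameters, yet Cantor sets of fixed points can have dimension of order $g^2$.

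## I. Introduction

Indirect methods for optimal control look for extremals, that is, controls that satisfy Pontryagin's minimum principle (PMP). One of the oldest is the Method of Successive Approximations (MSA) [2], which integrates the state forward, integrates the costate backward, and minimizes the Hamiltonian. Its convergence has been studied under Lipschitz conditions in [3], [4].

Smith and Bullo [1] analyzed MSA for systems that contract in an arbitrary norm. They showed that the time-reversed costate contracts in the dual norm, and deduced a Lipschitz bound for the iteration. When this bound is below one, MSA has a unique fixed point. The criterion has the same form in every norm and does not mention the number $n$ of states.

How far can uniqueness fail when the same constants are larger? An extremal is determined by its initial costate, so the extremals form a set of dimension at most $n$. This letter shows that $n$ can be replaced by a function of one number, the *gain* $g$ defined in (4). Unlike the uniqueness criterion, this function depends on the norm. For $g>1$, the worst cases over all state dimensions are as follows.

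| Norm | Parameters in a family of extremals (Assumptions 1–3) | Hausdorff dimension of the extremals (Assumptions 1–4) |
|---|---|---|
| $\ell^1$ | $\Theta(g^2)$ | $\Theta(g^2)$ |
| $\ell^2$ | $\Theta(g)$ | $\Theta(g)$ |
| $\ell^\infty$ | $\Theta(g)$ | $\Theta(g^2)$ |

We know of no earlier bounds of this kind for extremals. Agrachev [5] found the spectral asymptotics of the second variation of a fixed smooth problem. Bressan, Mazzola and Nguyen [6] bounded the size of the set of conjugate points for generic terminal costs. For continuously differentiable maps, the theorem of Douady and Oesterlé [7] bounds the dimension of an invariant set through singular values, and a Hilbert–Schmidt estimate then gives a quadratic bound. The assumptions of [1] do not make MSA differentiable, so that theorem does not apply here.

We borrow two main ideas. The first is an inequality for projection constants, stated by König and Tomczak-Jaegermann [8] and proved by Deręgowska and Lewandowska [10] with a method of Bukh and Cox [9]. Sivashankar, Tang and Wakhare [11] used it to bound eigenvalues of graphs by pairing a bounded matrix with a low-rank projection, and we pair the second variation with a projection in the same way. The second is that estimation error in weak Gaussian noise measures dimension, as developed by Wu and Verdú [12].

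In §III we attach a symmetric operator to every family of extremals, without assuming second derivatives, and we bound its partial traces. In §IV we derive the thresholds, the $\ell^p$ exponents and the Hausdorff dimension bounds. The matching examples have one input and linear time-varying dynamics. §V illustrates the threshold $3/2$ with three states.

## II. Preliminaries

### A. Notation

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_\star$ and logarithmic norm $\mu$. States and velocities are measured in $\|\cdot\|$, costates and gradients in $\|\cdot\|_\star$, and inputs in a norm $\|\cdot\|_U$ on $\mathbb R^k$. Lipschitz constants refer to these norms. We write $|\cdot|$ for the Euclidean norm and
$$\|Q\|_{\rm b}=\sup\{y^\top Qy':\|y\|,\|y'\|\le1\}.$$
If $\mu(A(t))\le-c$, then the transition matrix of $A$ satisfies $\|\Phi(s,t)\|\le e^{-c(s-t)}$ for $s\ge t$, whatever the sign of $c$.

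### B. Optimal Control

**Problem 1 (Optimal control problem).** Let $U\subset\mathbb R^k$ be compact. Over measurable $u:[0,T]\to U$, minimize
$$J[u]=\int_0^T\phi(t,x,u)\,dt+\psi(x(T)),\qquad \dot x=f(t,x,u),\quad x(0)=x_0. \tag{1}$$
The maps $f$, $D_xf$, $D_uf$, $\phi$, $\phi_x$ and $\psi_x$ are continuous.

The Hamiltonian is $H=\lambda^\top f+\phi$, and the costate solves
$$-\dot\lambda=H_x(t,x,\lambda,u),\qquad\lambda(T)=\psi_x(x(T)). \tag{2}$$
All bounds below are uniform in $t$.

**Assumption 1 (Contractivity).** We have $\mu(D_xf)\le-c<0$ on $\mathbb R^n\times U$, and $u\mapsto f(t,x,u)$ is $\ell_{f,u}$-Lipschitz on $\mathbb R^k$.

The states and costates generated by admissible controls then remain in compact sets [1, Lemma 6]. Let $X$ and $\Lambda$ be bounded open convex neighborhoods of these sets.

**Assumption 2 (Lipschitz gradients).** For $\lambda\in\Lambda$ and $u\in U$, the map $x\mapsto H_x$ is $\ell_{H_x,x}$-Lipschitz on $\mathbb R^n$. For $(x,\lambda)\in X\times\Lambda$, the map $u\mapsto H_x$ is $\ell_{H_x,u}$-Lipschitz. The map $\psi_x$ is $\ell_{\psi_x,x}$-Lipschitz on $\mathbb R^n$.

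**Assumption 3 (Lipschitz minimizer).** There is a continuous selection $h(t,x,\lambda)\in\operatorname{argmin}_{u\in U}H(t,x,\lambda,u)$ on $[0,T]\times X\times\Lambda$ that is $\ell_{h,x}$-Lipschitz in $x$ and $\ell_{h,\lambda}$-Lipschitz in $\lambda$.

These are the hypotheses of [1], with jointly continuous data, with $X$ and $\Lambda$ open and convex, and with the constants of $D_xf^\top\lambda$ and $\phi_x$ merged. Some results need more structure.

**Assumption 4 (Separability).** We have $f=f_0(t,x)+B(t)u$ and $\phi=\phi_0(t,x)+\phi_1(t,u)$. The set $U$ is convex, $\|\cdot\|_U$ is Euclidean, and $\phi_1(t,\cdot)$ is $r$-strongly convex.

In this case $h=h_0(t,B^\top\lambda)$, and the minimizers $u,u'$ at two costates satisfy
$$r|u-u'|^2\le-(u-u')^\top B^\top(\lambda-\lambda'). \tag{3}$$
Under Assumption 4 we always take $\ell_{h,x}=\ell_{H_x,u}=0$ and $\ell_{h,\lambda}=\ell_{f,u}/r$.

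### C. Fixed Points of MSA

**Definition 1 (Extremals and families).** Let $\operatorname{MSA}(u)(t)=h(t,x(t),\lambda(t))$, where $x$ and $\lambda$ are generated by $u$. The set $\mathcal E$ of *extremals* is the fixed-point set of MSA, with the $L^2$ metric. An *$m$-parameter family* is a bi-Lipschitz map from a nonempty open subset of $\mathbb R^m$ into $\mathcal E$.

If the Hamiltonian has a unique minimizer, as it does under Assumption 4, then $\mathcal E$ is exactly the set of solutions of PMP. It then contains every optimal control.

**Lemma 2 (Shooting coordinates).** Under Assumptions 1–3, $\mathcal E$ is compact and $u\mapsto\lambda(0)$ is bi-Lipschitz on $\mathcal E$.

## III. The Second Variation along a Family

### A. The Gain

**Definition 3 (Gain).** Let $\tilde c=c-\ell_{f,u}\ell_{h,x}$, which may have either sign. Put $q=\ell_{H_x,x}+\ell_{H_x,u}\ell_{h,x}$ and $\omega(s)=\int_0^se^{-2\tilde c\tau}d\tau$. The *gain* is
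$$g=k\,\ell_{f,u}\ell_{h,\lambda}\Big(\ell_{\psi_x,x}\,\omega(T)+q\int_0^T\omega(s)\,ds\Big). \tag{4}$$

The Lipschitz bound of [1, Theorem 9] is $b_1\kappa+b_2\kappa^2$, with $\kappa=(1-e^{-cT})/c$. For a separable problem with one input, the same constants give $g=b_1\omega(T)+b_2\int_0^T\omega$. This is at most $b_1\kappa+b_2\kappa^2$ when $b_2=0$ or $cT\le1$. If $b_2>0$, then $g$ grows linearly on long horizons.

### B. Jacobi Operators

**Definition 4 (Jacobi operator).** Let $A(t),Q(t)\in\mathbb R^{n\times n}$ and $C(t)\in\mathbb R^{n\times k}$ be bounded and measurable. Suppose that $Q(t)$ and $Q_T$ are symmetric, and that
$$\mu(A)\le-\tilde c,\quad\|Q\|_{\rm b}\le q,\quad\|Q_T\|_{\rm b}\le\ell_{\psi_x,x},\quad\|C_l\|^2\le\ell_{f,u}\ell_{h,\lambda}$$
for every column $C_l$ of $C$. The associated *Jacobi operator* on $L^2([0,T];\mathbb R^k)$ is $Mv=-C^\top\eta$, where
$$\dot\xi=A\xi+Cv,\quad\xi(0)=0,\qquad-\dot\eta=A^\top\eta+Q\xi,\quad\eta(T)=Q_T\xi(T). \tag{5}$$

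The operator $M$ is compact. Integration by parts shows that it is self-adjoint, with
$$\langle v,Mv\rangle=-\xi(T)^\top Q_T\xi(T)-\int_0^T\xi^\top Q\xi\,dt. \tag{6}$$

A family of extremals may lie entirely where the data have no second derivatives. It still produces a Jacobi operator.

**Lemma 5 (Families give eigenvectors).** Under Assumptions 1–3, if an $m$-parameter family exists, then some Jacobi operator has the eigenvalue $1$ with multiplicity at least $m$.

### C. A Trace Inequality

The geometry of the norm enters through the next lemma. Let $K_G<1.79$ be the real Grothendieck constant [15], and define
$$g_m=\frac{m(m+1)}{2+(m-1)\sqrt{m+2}}.$$
The Cauchy–Schwarz inequality bounds the denominator by $(m+1)\sqrt m$, so $g_m\ge\sqrt m$.

**Lemma 6 (Partial traces).** For every Jacobi operator and all orthonormal $v_1,\dots,v_m$,
$$\Big|\sum_{i=1}^m\langle v_i,Mv_i\rangle\Big|\le\tau_m\,g,$$
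where we may take

1. $\tau_m=m/g_m$ for any norm,
2. $\tau_m=m^{1/p-1/2}$ for the $\ell^p$ norm with $1\le p\le2$, and
3. $\tau_m=K_G$ for the $\ell^p$ norm with $2\le p\le\infty$.

## IV. Dimension of the Set of Extremals

All our lower bounds use *model problems*
$$\dot x=-cx+b(t)u,\quad x(0)=0,\qquad J[u]=\frac12\int_0^Tu^2dt+\psi(x(T)).$$
Here $U=[-u_{\max},u_{\max}]$, the vector $b$ is continuous with $\|b(t)\|\le1$, and $\psi_x$ is Lipschitz. Assumptions 1–4 hold with $\ell_{f,u}=r=1$ and $q=0$, so $g=\ell_{\psi_x,x}\omega(T)$. In each construction $c,T>0$ may be prescribed, while $n$ and $u_{\max}$ are chosen as needed.

**Lemma 7 (Realization).** Let $b_1,\dots,b_N$ have norm at most one and satisfy $N^{-1}\sum_jb_jb_j^\top=\nu I$ with $\nu>0$. Let $\nabla\Psi$ be $\ell$-Lipschitz, let $K$ be a bounded set of fixed points of $\nabla\Psi$, and let $0<\vartheta<1$.

Then there are a model problem of gain $\ell/(\vartheta\nu)$ and an injective linear map $y\mapsto u_y$ that sends $K$ into $\mathcal E$. If $\Psi(y)\le|y|^2/2$ everywhere, with equality on $K$, then these extremals are optimal.

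### A. Families of Extremals

**Theorem 8 (Thresholds).**

1. Under Assumptions 1–3, in any norm, an $m$-parameter family can exist only if $g\ge g_m$. In particular, $m\le g^2$.
2. Let $m\in\{1,2,3,7,23\}$ and $g>g_m$. Then some model problem in the $\ell^1$ norm has quadratic $\psi$, gain at most $g$, and an $m$-parameter family of optimal controls.
3. The conclusion of statement 2 also holds if $m\ge4$ is a power of four and $g\ge\sqrt m+2/\sqrt m$.

The five sharp thresholds are
$$g_1=1,\qquad g_2=\frac32,\qquad g_3=\frac6{1+\sqrt5},\qquad g_7=\frac{14}5,\qquad g_{23}=\frac{69}{14}.$$

**Theorem 9 (Dependence on the norm).** Let $\|\cdot\|$ be the $\ell^p$ norm. Put $\rho=2p/(3p-2)$ for $1\le p\le2$, and $\rho=1$ for $2\le p\le\infty$.

1. Under Assumptions 1–3, every $m$-parameter family has $m\le g^\rho$ if $p\le2$, and $m\le K_Gg$ if $p\ge2$.
2. For every $g>1$, some model problem of gain at most $g$ has a family of optimal controls with $m\ge g^\rho/4$ parameters. If $p\ge2$, every positive integer $m<g$ occurs.

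Thus the $m$-th threshold of the Euclidean norm is exactly $m$. The same estimates count the directions in which MSA fails to converge locally, including at isolated extremals.

**Corollary 10 (Nondecaying modes).** Let Assumptions 1–4 hold. Suppose that, near an extremal, $f_0,\phi_0,\psi$ have continuous second derivatives in $x$ and $h_0$ has a continuous derivative in its second argument. Then the linearization of MSA there has real eigenvalues. If $m\ge1$ of them lie in $[1,\infty)$, or $m\ge1$ of them lie in $(-\infty,-1]$, then $m$ obeys the bounds in statement 1 of Theorems 8 and 9.

### B. Hausdorff Dimension

The results above do not exclude large, totally disconnected sets of extremals. To measure these, we perturb the control by white noise. In a non-Euclidean norm the state may then move by an amount that grows with $n$. Each scalar component of a gradient is nevertheless stable.

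**Lemma 11 (Gradients under Gaussian noise).** Let $\nabla\Psi$ be $\ell$-Lipschitz on $\mathbb R^n$. Let $Z$ be a centered Gaussian vector with covariance $\int_\Omega aa^\top$, where $a:\Omega\to\mathbb R^n$ is square integrable. For all $x,y\in\mathbb R^n$,
$$\mathbb E\,\big|y^\top(\nabla\Psi(x+Z)-\nabla\Psi(x))\big|^2\le3\ell^2\|y\|^2\int_\Omega\|a\|^2.$$

**Theorem 12 (Hausdorff dimension).**

1. Under Assumptions 1–4, $\dim_H\mathcal E\le3g^2$ in any norm.
2. Under Assumptions 1–4, $\dim_H\mathcal E\le\lfloor g\rfloor$ in the Euclidean norm.
3. There is a universal $\alpha_0>0$ such that, for every $g>1$, some model problem in the $\ell^\infty$ norm has gain at most $g$ and $\dim_H\mathcal E\ge\alpha_0g^2$.

By Theorem 8, the constant $3$ cannot be replaced by a number below $1$. By Theorem 9, statement 2 is attained for every noninteger $g>1$.

## V. Example

Consider three leaky compartments that one actuator fills or drains in turn. On the $j$-th of three consecutive intervals, let $b(t)$ be a continuous pulse along $e_j$ of height at most one. Choose the intervals and pulses so that
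$$\int_0^Te^{-2c(T-t)}bb^\top dt=\gamma I,\qquad\gamma=0.3\,\omega(T).$$
The terminal cost penalizes the total content and rewards imbalance:
$$\psi(x)=\frac{(x_1+x_2+x_3)^2-2|x|^2}{4\gamma}.$$

### A. The Optimal Controls

The control of least energy that reaches $y$ is $u_y(t)=e^{-c(T-t)}b(t)^\top y/\gamma$, and
$$J[u_y]=\frac{(y_1+y_2+y_3)^2}{4\gamma}.$$
Hence all small $y$ with zero sum give optimal controls, and these form a two-parameter family.

Every entry of the Hessian of $\psi$ is $\pm1/(2\gamma)$, so the gain in the $\ell^1$ norm is $5/3$. This lies between $g_2$ and $g_3$, so no problem with this gain has a three-parameter family. By Theorem 9 and a linear change of coordinates, every inner-product norm assigns this problem a gain of at least $2$.

### B. Cycles of MSA

Now replace $\psi$ by $-\psi$, which leaves the gain unchanged. The cost becomes strictly convex, with minimizer $u=0$. However, $\operatorname{MSA}(u_y)=-u_y$ for all small $y$ with zero sum. The optimal control therefore lies in a disk of period-two orbits. These are the two modes that Corollary 10 allows in $(-\infty,-1]$.

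## VI. Conclusions

The constants that certify convergence of MSA for a contracting system also limit nonuniqueness when the certificate fails. The first threshold is the same in every norm. Later thresholds separate the Euclidean norm from $\ell^1$, and in $\ell^\infty$ fractal sets of extremals can be much larger than any family.

Several questions remain. Our sharpness statements concern the number $g$, not each fixed list of constants, so better bounds may hold for many inputs or long horizons. We have not determined the other exact thresholds, the best constant in Theorem 12, or whether that theorem holds without Assumption 4. It would also be useful to know how much the bounds improve for time-invariant systems.

## Appendix: Proofs

### A. Proof of Lemma 2

By Grönwall's inequality, the map $u\mapsto(x,\lambda)$ is Lipschitz from $L^2$ to the uniform norm. For an extremal, $(x,\lambda)$ solves the equations obtained by substituting $u=h(t,x,\lambda)$ into (1) and (2). Their right-hand side is Lipschitz on $X\times\Lambda$. Hence $(x,\lambda)$ and $u$ are Lipschitz functions of $\lambda(0)$ in the uniform norm.

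The initial costates are bounded, so every sequence in $\mathcal E$ has a uniformly convergent subsequence. Its limit is a fixed point because MSA is continuous. ∎

### B. Proof of Lemma 5

Write $z=(x,\lambda)$ and $H^*(t,z)=H(t,z,h(t,z))$. The increment of $H^*$ from $z$ to $z'$ lies between those of $H(t,\cdot,h(t,z'))$ and $H(t,\cdot,h(t,z))$. Since $h$ is continuous, $H^*$ is differentiable in $z$, with
$$H^*_\lambda=f(t,x,h),\qquad H^*_x=H_x(t,x,\lambda,h).$$
This gradient is Lipschitz, and $H^*$ is concave in $\lambda$. For almost every $z$,
$$D_xH^*_\lambda=D_xf+D_uf\,D_xh,\qquad D_\lambda H^*_\lambda=D_uf\,D_\lambda h. \tag{7}$$
Consequently, for all $\eta$,
$$\mu(D_xH^*_\lambda)\le-\tilde c,\quad\|D_xH^*_x\|_{\rm b}\le q,\quad0\le-\eta^\top D_\lambda H^*_\lambda\,\eta\le\ell_{f,u}\ell_{h,\lambda}\|\eta\|_\star^2. \tag{8}$$

Let $z_\theta$ be the trajectories of the family, with $\theta$ in a ball $\Theta\subset\mathbb R^m$. They are Lipschitz in $\theta$ and stay in a compact subset of $X\times\Lambda$. Mollify $H^*$ and $h$ in $z$, and $\psi$ in $x$, to obtain $H^\epsilon,h^\epsilon,\psi^\epsilon$. Along some sequence $\epsilon\to0$, the functions
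$$D_z^2H^\epsilon(t,z_\theta(t)),\qquad D_\lambda h^\epsilon(t,z_\theta(t)),\qquad D^2\psi^\epsilon(x_\theta(T))$$
converge weak-$*$ in $L^\infty$ to limits $S(t,\theta)$, $F(t,\theta)$ and $Q_T(\theta)$.

Closed convex constraints survive both mollification and weak limits. So, almost everywhere, $S$ and $Q_T$ are symmetric, the blocks of $S$ satisfy (8), and $\|Q_T\|_{\rm b}\le\ell_{\psi_x,x}$. Let $A$ and $Q$ be the blocks corresponding to $D_xH^*_\lambda$ and $D_xH^*_x$.

By (7) and uniform continuity of $D_uf(t,x,h)$ on compact sets, the $\lambda\lambda$ block of $S$ equals $D_uf(t,x_\theta,u_\theta)F$. It therefore has rank at most $k$, and it factors measurably as $-CC^\top$ with $C\in\mathbb R^{n\times k}$. Since $(\eta^\top C_l)^2\le\eta^\top CC^\top\eta$, (8) gives $\|C_l\|^2\le\ell_{f,u}\ell_{h,\lambda}$.

The mollified gradients converge uniformly along the family. Passing to the limit in the chain rule gives, as weak derivatives,
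$$D_\theta\big[\nabla_zH^*(t,z_\theta(t))\big]=S\,D_\theta z_\theta(t),\qquad D_\theta\lambda_\theta(T)=Q_T\,D_\theta x_\theta(T).$$
Now differentiate the integral form of the state and costate equations in $\theta$, and apply Fubini's theorem. For almost every $\theta$, each column $(\xi,\eta)$ of $D_\theta z_\theta$ solves (5) with $v=-C^\top\eta$, so that $Mv=v$.

By Lemma 2, $D_\theta\lambda_\theta(0)$ has rank $m$, so these solutions span a space of dimension $m$. The map $(\xi,\eta)\mapsto v$ is injective on this space, because $v=0$ forces $\xi=0$ and then $\eta=0$. ∎

### C. Proof of Lemma 6

Regard the $v_i$ as orthonormal scalar functions on $\Omega=[0,T]\times\{1,\dots,k\}$. At a fixed time $t_0$, the corresponding states in (5) are $y_i=\int_\Omega av_i$. Here $a(t,l)=\Phi(t_0,t)C_l(t)$ for $t\le t_0$, and $a=0$ otherwise. Thus $\int\|a\|^2\le k\ell_{f,u}\ell_{h,\lambda}\omega(t_0)$. By (4), (6) and scaling, it suffices to prove
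$$\Big|\sum_iy_i^\top Qy_i\Big|\le\tau_m\qquad\text{when }\|Q\|_{\rm b}\le1\text{ and }\int\|a\|^2=1.$$
Put $v=(v_1,\dots,v_m)$ and $P(s,t)=v(s)^\top v(t)$ for $s,t\in\Omega$. Then
$$\sum_iy_i^\top Qy_i=\iint P(s,t)\,a(s)^\top Qa(t)\,ds\,dt. \tag{9}$$

*Statement 1.* We give a weighted form of the argument of [9], [10]. Let $d\pi=\|a\|\,|v|\,ds$, whose total mass $\bar\pi$ is at most $\sqrt m$. Let $\zeta(s,t)=|P(s,t)|/(|v(s)||v(t)|)\in[0,1]$. The absolute value of (9) is at most $\iint\zeta\,d\pi\,d\pi$. By the arithmetic–geometric mean inequality and symmetry,
$$\iint\zeta^2\,d\pi\,d\pi\le\iint_{v(s)\ne0}\|a(s)\|^2\frac{P(s,t)^2}{|v(s)|^2}\,dt\,ds\le1.$$

Put $\varphi=(m+2)^{-1/2}$ and $D=m(m+1)/2$. The kernel $\zeta^2-\varphi^2$ is a bilinear function of the symmetric matrices $vv^\top/|v|^2$ at $s$ and $t$, since these have trace one. On $L^2(\pi)$ it therefore has rank at most $D$, and its trace is $(1-\varphi^2)\bar\pi$. The squared trace is at most the rank times the squared Hilbert–Schmidt norm. Hence
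$$\iint(\zeta-\varphi)^2\,d\pi\,d\pi\ge\iint\frac{(\zeta^2-\varphi^2)^2}{(1+\varphi)^2}\,d\pi\,d\pi\ge\frac{(1-\varphi)^2\bar\pi^2}{D}.$$
Expand the left side and use $\varphi^2\ge(1-\varphi)^2/D$ to obtain
$$2\varphi\iint\zeta\,d\pi\,d\pi\le1+\Big(\varphi^2-\frac{(1-\varphi)^2}D\Big)m=\frac{2\varphi m}{g_m}.$$

*Statement 2.* The operator with kernel $P$ has norm one on $L^2(\Omega;\ell^2)$. On $L^2(\Omega;\ell^1)$ its norm is at most $(\iint P^2)^{1/2}=\sqrt m$. Both bounds hold for complex scalars. By the Riesz–Thorin theorem for mixed norms [16], its norm on $L^2(\Omega;\ell^p)$ is at most $m^{1/p-1/2}$. Since (9) equals $\int a^\top Q(Pa)$, the Cauchy–Schwarz inequality gives the claim.

*Statement 3.* Let $Y_j\in\mathbb R^m$ list the $j$-th coordinates of $y_1,\dots,y_m$, and put $d_j=|Y_j|$. Bessel's inequality gives $d_j^2\le\int a_j^2$. The triangle inequality in $\ell^{p/2}$ then gives $\|d\|_p\le1$. By Grothendieck's inequality [15],
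$$\Big|\sum_iy_i^\top Qy_i\Big|=\Big|\sum_{j,l}Q_{jl}Y_j^\top Y_l\Big|\le K_G\max_{|z_j|,|z'_j|\le d_j}|z^\top Qz'|\le K_G.\qquad∎$$

### D. Proof of Lemma 7

Split $[0,T]$ into $N$ intervals on each of which $e^{-2c(T-t)}$ has integral $\omega(T)/N$. On the $j$-th interval set $b=\chi_jb_j$, where $\chi_j$ is continuous, takes values in $[0,1]$, and vanishes at the endpoints. We can choose these pulses so that
$$\int_0^Te^{-2c(T-t)}bb^\top dt=\gamma I,\qquad\gamma=\vartheta\nu\,\omega(T).$$

Set $\psi=-\Psi/\gamma$, which gives the stated gain. Set $u_y(t)=e^{-c(T-t)}b(t)^\top y/\gamma$, and take $u_{\max}$ so large that $u_y$ is admissible for all $y\in K$. The control $u_y$ reaches $x(T)=y$, and its costate is $\lambda(t)=-e^{-c(T-t)}\nabla\Psi(y)/\gamma$. For $y\in K$ we get $-b^\top\lambda=u_y$, so $u_y\in\mathcal E$.

Every control that reaches a point $y$ has $\int u^2\ge|y|^2/\gamma$, with equality for $u_y$. Under the last hypothesis, $J\ge0$ everywhere and $J[u_y]=0$ for $y\in K$. ∎

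### E. Proofs of Theorems 8 and 9

Lemmas 5 and 6 give $m\le\tau_mg$, which is statement 1 of both theorems.

For the constructions, let $S$ be a symmetric matrix whose largest eigenvalue $\beta>0$ has multiplicity $m$. Apply Lemma 7 with $\Psi(y)=y^\top Sy/(2\beta)$, and with $K$ a ball in that eigenspace. We obtain an $m$-parameter family of optimal controls at every gain above
$$\|S\|_{\rm b}/(\nu\beta). \tag{10}$$
Unless stated otherwise we use $b_j=e_j$, so that $\nu=1/n$. The choice $n=1$, $S=1$ settles $m=1$.

*Theorem 8.* Take a tight frame of $n$ unit vectors in $\mathbb R^m$ whose pairwise inner products have modulus at most $\varphi$. Its Gram matrix $\Gamma$ has the eigenvalue $n/m$ with multiplicity $m$, and its other eigenvalues vanish. Set $S=I+(\Gamma-I)/\varphi$. The entries of $S$ lie in $[-1,1]$, so $\|S\|_{\rm b}=1$ in the $\ell^1$ norm. Moreover, $\beta=1+(n/m-1)/\varphi$.

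For $m=2,3,7,23$, there are equiangular tight frames with $n=m(m+1)/2$ and $\varphi=(m+2)^{-1/2}$ [10], [17]. Then (10) equals $g_m$.

For $m\ge4$ a power of four, there are $m/2+1$ mutually unbiased orthonormal bases of $\mathbb R^m$ [18]. Their union has $n=m(m+2)/2$ and $\varphi=m^{-1/2}$. Then (10) equals
$$\frac{m(m+2)}{2+m\sqrt m}<\sqrt m+\frac2{\sqrt m}.$$

*Theorem 9.* For $p\le2$, let $n$ be the largest power of two below $g^\rho$, and let $S$ be the Sylvester–Hadamard matrix of order $n$. Its largest eigenvalue $\sqrt n$ has multiplicity at least $n/2\ge g^\rho/4$. Interpolating between $\|S\|_{1\to\infty}=1$ and $\|S\|_{2\to2}=\sqrt n$ gives $\|S\|_{\rm b}\le n^{1-1/p}$. So (10) is at most $n^{3/2-1/p}=n^{1/\rho}<g$.

For $p\ge2$, take $n=m$ and $S=I$. Let the $b_j$ be all sign vectors, multiplied by $m^{-1/p}$. Then $\nu=m^{-2/p}$ and $\|S\|_{\rm b}=m^{1-2/p}$, so (10) equals $m$. ∎

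### F. Proof of Corollary 10

The map $h_0(t,\cdot)$ is the $(1/r)$-Lipschitz gradient of a concave function. Its Jacobian along the extremal is therefore $-R(t)$, where $R$ is symmetric and $0\preceq R\preceq I/r$.

The linearization of MSA is $v\mapsto-RB^\top\eta$. Here $\eta$ solves (5) with $B$ in place of $C$, and with $A=D_xf$, $Q=H_{xx}$ and $Q_T=\psi_{xx}$. Moving one factor $R^{1/2}$ from the left of this operator to the right preserves its nonzero eigenvalues and their multiplicities. The result is the Jacobi operator with $C=BR^{1/2}$. Lemma 6, applied to $m$ orthonormal eigenvectors, gives $m\le\tau_mg$. ∎

### G. Proof of Lemma 11

By mollification we may assume that $\Psi$ is smooth, with $\|D^2\Psi\|_{\rm b}\le\ell$. Put $V=\int\|a\|^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\big(y^\top\nabla\Psi(x+Z)\big)\le\mathbb E\int_\Omega\big(y^\top D^2\Psi(x+Z)\,a\big)^2\le\ell^2\|y\|^2V.$$

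The bias is $F'(0)$, where $F(s)=\mathbb E\,\Psi(x+sy+Z)-\Psi(x+sy)$. Gaussian integration by parts gives
$$F(s)=\frac12\int_0^1\mathbb E\int_\Omega a^\top D^2\Psi(x+sy+\sqrt t\,Z)\,a\;dt,$$
so $|F|\le\ell V/2$. Directly from its definition, $|F''|\le2\ell\|y\|^2$. Landau's inequality on the line now gives
$$|F'(0)|^2\le2\sup|F|\,\sup|F''|\le2\ell^2\|y\|^2V.$$
Adding the variance and the squared bias proves the lemma. ∎

### H. Proof of Theorem 12, Statements 1 and 2

*Localization.* Fix an extremal $\bar u$, with trajectories $\bar x,\bar\lambda$. Let $\mathcal E_\delta$ be the closed ball of radius $\delta$ about $\bar u$ in $\mathcal E$. By compactness, it suffices to bound $\dim_H\mathcal E_\delta$ for small $\delta$.

Let $\Phi$ be the transition matrix of $D_xf_0(t,\bar x(t))$. For a signal $w$ and a continuous path $y$, define
$$(Gw)(s)=\int_0^s\Phi(s,t)B(t)w(t)\,dt,$$
$$\mathcal L[y](t)=\Phi(T,t)^\top\psi_x(y(T))+\int_t^T\Phi(s,t)^\top H_x(s,y(s),\bar\lambda(s))\,ds.$$
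Here $H_x$ does not depend on the control, and $\mathcal L$ is globally Lipschitz in the uniform norm.

For $u,u'\in\mathcal E_\delta$, put $\Delta=\|u-u'\|_{L^2}$. We write $o(\Delta)$ for a term bounded by $\epsilon(\delta)\Delta$, uniformly in $t,u,u'$, where $\epsilon(\delta)\to0$ as $\delta\to0$. We claim that
$$x-x'=G(u-u')+o(\Delta),\qquad\lambda-\lambda'=\mathcal L[x]-\mathcal L[x']+o(\Delta). \tag{11}$$
Both differences on the left are $O(\Delta)$, and all the trajectories are within $O(\delta)$ of $(\bar x,\bar\lambda)$. Also, $D_xf_0$ is Lipschitz in $x$, by Assumption 2 and the openness of $\Lambda$. Variation of constants gives the first formula. It gives the second once we write
$$\begin{aligned}H_x(x,\lambda)-H_x(x',\lambda')={}&D_xf_0(x)^\top(\lambda-\lambda')+H_x(x,\bar\lambda)-H_x(x',\bar\lambda)\\&+\big(D_xf_0(x)-D_xf_0(x')\big)^\top(\lambda'-\bar\lambda).\end{aligned}$$

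*Statement 2.* Put $w=u-u'$. Integrating (3), inserting (11) and exchanging the order of integration gives
$$\Delta^2\le\frac1r\Big(\ell_{\psi_x,x}|(Gw)(T)|^2+q\int_0^T|Gw|^2ds\Big)+o(\Delta^2).$$
The main term on the right is the quadratic form of a positive semidefinite operator with trace at most $g$. Let $\Pi$ be its spectral projection for $[1,\infty)$, which has rank at most $\lfloor g\rfloor$. The remaining eigenvalues are at most $1-\epsilon_0$, for some $\epsilon_0>0$ independent of $\delta$. Hence
$$\epsilon_0\Delta^2\le g\|\Pi w\|_{L^2}^2+o(\Delta^2).$$
For small $\delta$, the map $\Pi$ is therefore bi-Lipschitz on $\mathcal E_\delta$, which proves the bound.

*Statement 1.* Let $0<d<\dim_H\mathcal E_\delta$. By Lemma 2 and Frostman's lemma [19], there is a random $u\in\mathcal E_\delta$ that falls in any ball of radius $\varrho$ with probability $O(\varrho^d)$. Let $W$ be an independent Wiener process in $\mathbb R^k$, and put
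$$Y_t=\int_0^tu\,ds+\sigma W_t,\qquad Z(s)=\sigma\int_0^s\Phi(s,t)B(t)\,dW_t,\qquad R=\frac1rB^\top\big(\mathcal L[x]-\mathcal L[x+Z]\big).$$

We first bound $R$. Condition on $u$ and fix $s$. Lemma 11 applies to $H(s,\cdot,\bar\lambda(s),\bar u(s))$ and $Z(s)$, with $\int\|a\|^2\le\sigma^2k\ell_{f,u}^2\omega(s)$. Use the test vectors $y=\Phi(s,t)B_l(t)$, for which $\sum_l\int_0^s\|y\|^2dt\le k\ell_{f,u}^2\omega(s)$. The contribution of time $s$ to $R$ then has norm at most
$$\sqrt3\,\sigma qk\ell_{f,u}^2\,\omega(s)/r$$
in $L^2(dt\times\mathbb P)$. The terminal term has the same bound with $\ell_{\psi_x,x}\omega(T)$ in place of $q\,\omega(s)$. By Minkowski's inequality,
$$\mathbb E\|R\|_{L^2}^2\le3g^2\sigma^2. \tag{12}$$

Next let $(u',W')$ be a conditionally independent copy of $(u,W)$ given $Y$. Both pairs produce the same $Y$, so $Z'-Z=G(u-u')$. By (11), $x+Z=x'+Z'+o(\Delta)$. Then (3), (11) and the Lipschitz continuity of $\mathcal L$ give
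$$|u-u'|\le\frac1r|B^\top(\lambda-\lambda')|\le|R-R'|+o(\Delta).$$
So $(1-\epsilon)\Delta\le\|R-R'\|_{L^2}$, where $\epsilon\to0$ as $\delta\to0$, independently of $\sigma$ and of the law of $u$.

Conditional independence gives $\mathbb E\|R-R'\|_{L^2}^2\le2\,\mathbb E\|R\|_{L^2}^2$. With (12), we obtain
$$\mathbb E\big\|u-\mathbb E[u\mid Y]\big\|_{L^2}^2=\tfrac12\mathbb E\Delta^2\le D\sigma^2,\qquad D=\frac{3g^2}{(1-\epsilon)^2}. \tag{13}$$

For any input of finite mean energy, the derivative of the mutual information $I(u;Y)$ with respect to $\sigma^{-2}$ equals half the left side of (13) [13], [14]. Integrating this identity yields
$$I(u;Y)\le D\log(1/\sigma)+O(1)\qquad(\sigma\to0).$$

For a lower bound, consider the event $\Delta\le\sigma\log(1/\sigma)$. By (13), its probability tends to one. For two independent copies of $u$, its probability would be $O((\sigma\log(1/\sigma))^d)$. Apply data processing first to the chain $u\to Y\to u'$, and then to this event:
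$$I(u;Y)\ge I(u;u')\ge(1-o(1))\,d\log(1/\sigma)-\log2.$$
Hence $d\le D$. Since $\epsilon$ can be made arbitrarily small at every $\bar u$, we conclude that $\dim_H\mathcal E\le3g^2$. ∎

### I. Proof of Theorem 12, Statement 3

Fix an integer $N\ge1$, and put $p=64^N$ and $n=2^p$. Then $\|z\|_\infty\le\|z\|_p\le2\|z\|_\infty$ on $\mathbb R^n$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $[-1/4,1/4]$. The implied constants below are universal.

*Nested cells.* Consider words $\mathbf i=(i_0,\dots,i_j)$ over $\{1,\dots,n\}$ in which any two letters at most $N$ positions apart are distinct. Each word has at least $n-N$ one-letter extensions. For such a word, define the local coordinate
$$z=16^j\Big(y-\sum_{l=0}^j16^{-l}e_{i_l}\Big).$$
Call the following numbers the *gauges* of $\mathbf i$ at $y$:
$$\|z\|_p,\qquad8^{N-d}|z_{i_{j-d}}|\quad(0\le d\le\min\{j,N\}).$$
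The *cell* of $\mathbf i$ is the set where all gauges are at most $1/4$. Its *core* is the set where all gauges are at most $1/8$.

The cell of an extension $(\mathbf i,i)$ lies in the core of $\mathbf i$. To see this, note that the two local coordinates satisfy $z=(e_i+z')/16$. So $\|z\|_p\le5/64$, which also bounds the gauge with $d=N$. For $d<N$ we have $i\ne i_{j-d}$, and hence
$$8^{N-d}|z_{i_{j-d}}|=\tfrac12\,8^{N-d-1}|z'_{i_{j-d}}|\le\tfrac18.$$
Two words that first differ at position $l$ therefore have cells at $\ell^\infty$ distance at least $16^{-l}/2$.

*The potential.* Let $\Xi$ be the product of $\chi$ over all gauges of $\mathbf i$, and define
$$\Psi_{\mathbf i}(y)=16^{-2j}z_{i_j}\,\Xi.$$
This function is smooth and supported in the cell. On the core, its gradient is $16^{-j}e_{i_j}$ and its Hessian vanishes.

Differentiate in $z$ along a vector $v$ with $\|v\|_\infty\le1$. The first two derivatives of $\|z\|_p$ are bounded by $2$ and $4(p-1)/\|z\|_p$. They matter only where $\|z\|_p\ge1/8$. The slopes of the other gauges sum to $O(8^N)$. Thus the first two derivatives of $\Xi$ are $O(8^N)$ and $O(p+64^N)=O(64^N)$. Since $|z_{i_j}|\le8^{-N}$ on the cell, the product rule and polarization give
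$$\|\nabla\Psi_{\mathbf i}\|_1=O(16^{-j}),\qquad\|D^2\Psi_{\mathbf i}\|_{\rm b}=O(8^N).$$

Let $\Psi=\sum_{\mathbf i}\Psi_{\mathbf i}$. A point lies in at most one cell of each length, so the series and its gradient converge uniformly. By the nesting, at most one term has a nonzero Hessian at any point. The gradients of all partial sums, and hence $\nabla\Psi$, are therefore $O(8^N)$-Lipschitz.

*The fixed points.* For an infinite word, the point $y=\sum_j16^{-j}e_{i_j}$ lies in the core of each initial segment, and in no other cell. Hence
$$\nabla\Psi(y)=\sum_j16^{-j}e_{i_j}=y.$$
Let $K$ be the set of these points. Define a probability measure on $K$ by choosing each successive letter uniformly among those allowed. A set of diameter below $16^{-j}/2$ has mass at most $(n-N)^{-j}$. By the mass distribution principle [19],
$$\dim_HK\ge\frac{\log(n-N)}{\log16}\ge\frac{64^N-1}4.$$

Apply Lemma 7 with all sign vectors, $\nu=1$ and $\vartheta=1/2$. The resulting problem has gain at most $C_08^N$ for a universal $C_0$, and $\dim_H\mathcal E\ge(64^N-1)/4$. For $g\ge8C_0$, choose the largest $N$ with $C_08^N\le g$. For $1<g<8C_0$, use the one-parameter family from Theorem 9. ∎
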